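# Jameson's property (G), the angle of finitely many subspaces or cones, and elliptic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose two subspaces meet at an angle with cosine $c>0$. Bauschke, Borwein, and Li showed that the optimal squared constant in Jameson's property (G) for their complements is $\beta=1/(1-c)$, and left open the case of $m>2$ subspaces. We determine all pairs $(c,\beta)$ that occur for $m$ subspaces. For given $c\in(0,1)$, the values of $\beta$ fill an interval. Its right endpoint has a closed form in Jacobi's elliptic functions. So has its left endpoint when it is at least $2/m$; in general, the left endpoint is given by a maximum over $m$ real numbers. Both elliptic bounds hold for closed convex cones with linear intersection. As an application, we find the optimal error bound for one sweep of cyclic projections onto $m$ subspaces with Friedrichs number at least $(m-2)/(2m-2)$.

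**Key words.** angle – convex cone – cyclic projections – discrete pendulum – error bound – Friedrichs number – Jacobi matrix – linear regularity – property (G) – theta function

## 1. Introduction

### Two ways to measure an intersection

**Property (G)** Jameson's property (G) [9] asks that every vector in a sum of cones split into summands of controlled length. The optimal constant for the polars of given cones is also the optimal constant in the **linear regularity** inequality for the cones themselves [4, Proposition 6].

**The angle** Bauschke, Borwein, and Lewis [3, Definition 3.7.5] defined the **angle** of a tuple of subspaces through the contraction achieved by one sweep of projections. For two subspaces, Theorem 11 of Bauschke, Borwein, and Li [4] converts this angle into the constant of property (G). Their Remark 17 asks how that theorem extends to more subspaces, and proposes the definitions used below.

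**Earlier estimates** For subspaces, the constant of property (G) is a function of the Friedrichs number of Badea, Grivaux, and Müller [1]; see also [13]. Lower bounds for it in terms of the angle follow from [1] and [2]. The closest work is Feshchenko's [6]. He reduced the search for the optimal lower bound to a matrix problem, solved this for three subspaces, and found the first-order behavior at small angles for any number of subspaces. Upper bounds follow from Gao's quantum union bound [8] and its refinement by O'Donnell and Venkateswaran [11]. The latter gives $\beta\le(1+c)/(1-c)$, whatever the number of subspaces.

Our aim is to find the exact relation between the two quantities.

### Notation

Throughout, $X$ is a Euclidean space with unit ball $B_X$ and unit sphere $S_X$, $m\ge2$, and

$$\mathbf C=(C_1,\dots,C_m)\text{ is a tuple of closed convex cones such that } C:=\textstyle\bigcap_iC_i\text{ is a subspace different from }X.$$

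We write $P_i$ for the projection onto $C_i$, $C_i^\ominus$ for the negative polar, and $d(\cdot,C_i)$ for the distance function. Matrices carry the spectral norm, and $\xi^+:=\max\{\xi,0\}$.

For $0<q<1$, let $\vartheta(z):=1+2\sum_{n\ge1}q^{n^2}\cos2nz$. Let $k$ be the elliptic modulus with nome $q$, let $k':=\sqrt{1-k^2}$, and let $K$ be the real quarter period of $\operatorname{sn},\operatorname{cn},\operatorname{dn}$. Jacobi's theta and zeta functions are $\Theta(u):=\vartheta\big(\frac{\pi u}{2K}+\frac\pi2\big)$ and $Z:=\Theta'/\Theta$.

### Main definitions and summary of the results

**The constant of property (G)** is

$$\beta(\mathbf C):=\sup_{y\in C^\perp\cap B_X}\min\Big\{\sum_i\|y_i\|^2: y_i\in C_i^\ominus,\ \sum_iy_i=y\Big\}.$$

**The cosine of the angle** is $c(\mathbf C):=\max\{\|P_m\cdots P_1x\|:x\in C^\perp\cap B_X\}$.

**The elliptic bounds** Given $c\in(0,1)$, there is exactly one $q\in(0,1)$ with

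$$c=\Big(\frac{\vartheta(\pi/m)}{\vartheta(0)}\Big)^m;\tag{1}$$

see Remark 2. With this nome, put

$$\Phi(\delta):=\frac{\operatorname{sn}\delta\,\operatorname{dn}\delta}{m\,Z(\delta)\operatorname{cn}\delta},\qquad \beta_m^-(c):=\Phi\Big(\frac Km\Big),\qquad \beta_m^+(c):=\Phi\Big(K-\frac Km\Big).$$

We prove the following.

**R1** If $c=c(\mathbf C)>0$, then $\beta_m^-(c)\le\beta(\mathbf C)\le\beta_m^+(c)$.

**R2** For every $m$ and every $c\in(0,1)$, the upper bound is attained by $m$ lines in the plane. The lower bound is attained by subspaces if and only if it is at least $2/m$.

**R3** For subspaces, all possible pairs $(c,\beta)$ are determined. In the region $c>0$, $\beta\ge2/m$, the inequalities of R1 are the only restrictions, for subspaces and cones alike.

For $m=2$ the two bounds coincide and equal $1/(1-c)$. The condition $\beta\ge2/m$ is mild: it holds as soon as one of the cones cannot be omitted without changing $C$ (Remark 1). Below $2/m$, our description for subspaces is variational, and we do not determine the exact lower boundary for cones.

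There are two applications.

**A1** The optimal linear regularity constant in terms of $m$ and the angle.

**A2** A closed formula for Feshchenko's extremal function, for every $m$ and all Friedrichs numbers in $[(m-2)/(2m-2),1)$. For $m=4$, this determines the whole function.

### Plan of the paper

Section 2 relates $\beta$ and $c$ to distances and Gram matrices. In Section 3 we solve a discrete pendulum equation, whose solutions give the extremal lines. Section 4 turns these solutions into inequalities for arbitrary cones and proves R1 and R2. Section 5 proves R3. Applications and examples are in Section 6.

## 2. Property (G), the angle, and Gram matrices

### Distances

**Fact 1.** (Moreau [10]) *For every $x\in X$, the vector $x-P_ix$ lies in $C_i^\ominus$ and is orthogonal to $P_ix$.*

Hence $\|P_ix\|^2+d^2(x,C_i)=\|x\|^2$, and

$$\langle z,x\rangle\le\|z\|\,\|P_ix\|\quad(z\in C_i),\qquad \langle z,x\rangle\le\|z\|\,d(x,C_i)\quad(z\in C_i^\ominus).\tag{2}$$

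Since $C_i^\ominus\subseteq C^\perp$, each $P_i$ maps $C^\perp$ into itself. A vector whose norm is preserved by $P_m\cdots P_1$ lies in $C$. Thus $c(\mathbf C)<1$.

**Fact 2.** ([4, Proposition 6]) *Suppose $\alpha>0$. Then $\alpha\,d^2(\cdot,C)\le\sum_id^2(\cdot,C_i)$ on $X$ if and only if $\sum_iC_i^\ominus=C^\perp$ and $\beta(\mathbf C)\le1/\alpha$.*

All these distances are invariant under translation by $C$. Consequently

$$\frac1{\beta(\mathbf C)}=\min_{x\in C^\perp\cap S_X}\sum_id^2(x,C_i)=m-\max_{x\in C^\perp\cap S_X}\sum_i\|P_ix\|^2,\tag{3}$$

where the minimum is positive by compactness.

*Remark 1.* If $\bigcap_{i\ne j}C_i\ne C$ for some $j$, then this intersection contains a unit vector of $C^\perp$. By (3), $\beta(\mathbf C)\ge1\ge2/m$.

**Proposition 1.** (see [11] for subspaces) *With $c=c(\mathbf C)$, we have $\beta(\mathbf C)\le(1+c)/(1-c)$.*

*Proof.* Let $x_0\in C^\perp\cap S_X$ and $x_i:=P_ix_{i-1}$. By (2) and Cauchy–Schwarz,

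$$1-\|x_m\|\le\sum_i\langle x_{i-1}-x_i,x_0\rangle\le\big(1-\|x_m\|^2\big)^{1/2}\Big(\sum_id^2(x_0,C_i)\Big)^{1/2}.$$

Now use $\|x_m\|\le c$ and (3). □

### Gram matrices

**Definition 1.** *Let $\mathcal G$ be the set of real positive semidefinite $m\times m$ matrices $G=(g_{ij})$ with unit diagonal and all $g_{i,i+1}\ge0$. Put $p(G):=\prod_{i=1}^{m-1}g_{i,i+1}$.*

For subspaces, the following reduction is due to Feshchenko [6].

**Proposition 2.**

*(i) Suppose $c(\mathbf C)>0$. Then there is $G\in\mathcal G$ with $p(G)\ge c(\mathbf C)$ and $\langle Gu,u\rangle\le m-1/\beta(\mathbf C)$ for every unit vector $u\in\mathbb R_+^m$. If the $C_i$ are subspaces, then also $\|G\|\le m-1/\beta(\mathbf C)$.*

*(ii) Suppose $v_1,\dots,v_m$ have Gram matrix $G\in\mathcal G$ with $\|G\|<m$. Then the lines $\mathbb Rv_i$ have $c=p(G)$ and $\beta=1/(m-\|G\|)$.*

*Proof.* (i): Choose $x_0\in C^\perp\cap B_X$ such that $x_i:=P_ix_{i-1}$ satisfies $\|x_m\|=c(\mathbf C)$. Let $G$ be the Gram matrix of the vectors $v_i:=x_i/\|x_i\|$. By Fact 1, $g_{i,i+1}=\|x_{i+1}\|/\|x_i\|$, so $p(G)\ge c(\mathbf C)$. For $z:=\sum_iu_iv_i\in C^\perp$, (2) and (3) give

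$$\langle Gu,u\rangle=\|z\|^2=\sum_iu_i\langle v_i,z\rangle\le\sum_i|u_i|\,\|P_iz\|\le\big(m-1/\beta(\mathbf C)\big)^{1/2}\|z\|.$$

For subspaces, the signs of the $u_i$ do not matter.

(ii): The lines are not all equal, so their intersection is $\{0\}$. We have $P_m\cdots P_1x=\langle x,v_1\rangle\,p(G)\,v_m$, and $\max_{x\in S_X}\sum_i\langle x,v_i\rangle^2=\|G\|$. □

## 3. A discrete pendulum

### Chains

Given $\theta_1,\dots,\theta_m\in(-\pi/2,\pi/2)$, put $\theta_0:=\theta_1$, $\theta_{m+1}:=\theta_m$, and

$$s_i:=\sin\theta_i,\quad c_i:=\cos\theta_i,\quad a_i:=\cos(\theta_{i+1}-\theta_i),\quad T_i:=\tan(\theta_{i+1}-\theta_i).$$

Thus $a_0=a_m=1$ and $T_0=T_m=0$.

**Definition 2.** *The angles form a* chain *if $\theta_1\ne0$, all $a_i$ are positive, and there is $\nu>0$ with*

$$T_{i-1}-T_i=\nu s_ic_i\qquad(1\le i\le m).\tag{4}$$

*We then write $\rho:=a_1\cdots a_{m-1}$ and $\lambda:=\sum_{i=1}^ms_i^2$. The chain is* monotone *if $\theta_1>\dots>\theta_m$, and* alternating *if $\theta_i\theta_{i+1}<0$ for $1\le i<m$.*

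Equation (4) is the planar case of Ragnisco's integrable discrete Neumann system [12], which suggests solving it with elliptic functions. The trigonometric addition formulas give

$$\frac{s_{i+1}}{a_i}=s_i+c_iT_i,\quad \frac{c_{i+1}}{a_i}=c_i-s_iT_i,\quad \frac{s_{i-1}}{a_{i-1}}=s_i-c_iT_{i-1},\quad \frac{c_{i-1}}{a_{i-1}}=c_i+s_iT_{i-1}.\tag{5}$$

The *lines of the chain* are the lines $\mathbb Rv_i\subseteq\mathbb R^2$, where $v_i:=(c_i,s_i)$. Put $\mathbf c:=(c_i)_{i=1}^m$ and $\mathbf s:=(s_i)_{i=1}^m$.

**Proposition 3.** *The lines of a chain have $c=\rho$ and $\beta=1/\min\{\lambda,m-\lambda\}$.*

*Proof.* Summing (4) gives $\mathbf c\perp\mathbf s$. So the Gram matrix $\mathbf c\mathbf c^T+\mathbf s\mathbf s^T$ has norm $\max\{m-\lambda,\lambda\}<m$. Apply Proposition 2.(ii). □

### Explicit solutions

**Fact 3.** ([14, Chapters 21 and 22]) *The function $\Theta$ is even, positive, and $2K$-periodic on $\mathbb R$. With $\Delta:=1-k^2\operatorname{sn}^2u\operatorname{sn}^2v$, we have*

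$$\operatorname{cn}(u\pm v)=\frac{\operatorname{cn}u\operatorname{cn}v\mp\operatorname{sn}u\operatorname{dn}u\operatorname{sn}v\operatorname{dn}v}{\Delta},\qquad \operatorname{cn}(u+v)\operatorname{cn}(u-v)=\frac{\operatorname{cn}^2v-\operatorname{dn}^2v\operatorname{sn}^2u}{\Delta},\tag{6}$$

$$\operatorname{sn}(u+K)=\frac{\operatorname{cn}u}{\operatorname{dn}u},\qquad \operatorname{cn}(u+K)=-\frac{k'\operatorname{sn}u}{\operatorname{dn}u},\qquad \operatorname{dn}(u+K)=\frac{k'}{\operatorname{dn}u},\tag{7}$$

$$\Theta(0)^2\,\Theta(u+v)\,\Theta(u-v)=\Theta(u)^2\,\Theta(v)^2\,\Delta,\qquad \operatorname{dn}u=\sqrt{k'}\,\frac{\Theta(u+K)}{\Theta(u)}.\tag{8}$$

*Moreover,*

$$\frac{\vartheta(z)}{\vartheta(0)}=\prod_{n\ge1}\Big(1-\frac{4q^{2n-1}\sin^2z}{(1+q^{2n-1})^2}\Big).$$

*Remark 2.* For $z=\pi/m$, each factor of this product decreases strictly from $1$ to $\cos^2(\pi/m)$ as $q$ runs through $(0,1)$. Hence (1) defines a decreasing homeomorphism $q\mapsto c$ of $(0,1)$.

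**Theorem 1 (elliptic chains).** *Suppose $0<c<1$, $q$ is given by (1), and $\delta\in\{K/m,\,K-K/m\}$. Then*

$$\tan\theta_i=\frac k{k'}\operatorname{cn}\delta\,\operatorname{cn}\big((2i-1)\delta\big)\tag{9}$$

*defines a chain with $\rho=c$ and $\lambda=1/\Phi(\delta)$. For $\delta=K/m$, it is monotone and $\theta_{m+1-i}=-\theta_i$. For $\delta=K-K/m$, it is alternating.*

*Proof.* Since $2m\delta\in2K\mathbb Z$, formula (9) agrees with the conventions for $\theta_0$ and $\theta_{m+1}$. Write $S,N,D$ for the positive numbers $\operatorname{sn}\delta,\operatorname{cn}\delta,\operatorname{dn}\delta$. In particular, $\theta_1>0$. Put

$$\Delta(u):=1-k^2S^2\operatorname{sn}^2u,\qquad R:=k'^2+k^2N^4=k'^2S^2+N^2D^2,$$

$$\omega(u):=k'^2+k^2N^2\operatorname{cn}^2u=\operatorname{dn}^2u\;\Delta(u+K).$$

With $u_i:=(2i-1)\delta$, we have

$$c_i=\frac{k'}{\sqrt{\omega(u_i)}},\qquad s_i=\frac{kN\operatorname{cn}u_i}{\sqrt{\omega(u_i)}}.$$

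*Step 1: equation (4).* Let $w:=2i\delta$, so that $u_i=w-\delta$ and $u_{i+1}=w+\delta$. By (6),

$$k'^2(1+\tan\theta_i\tan\theta_{i+1})=\frac{k'^2\Delta(w)+k^2N^2(N^2-D^2\operatorname{sn}^2w)}{\Delta(w)}=\frac{R\operatorname{dn}^2w}{\Delta(w)}.\tag{10}$$

Hence $a_i>0$. Also by (6),

$$\tan\theta_{i+1}-\tan\theta_i=-\frac{2kSND\operatorname{sn}w\operatorname{dn}w}{k'\Delta(w)}.$$

Dividing and using (7), we get $T_i=(2kSND/R)\operatorname{cn}(w+K)$. Another use of (6) and (7) gives

$$T_{i-1}-T_i=\frac{2kSND}R\cdot\frac{2SD\,k'\operatorname{cn}u_i}{\omega(u_i)}=\nu s_ic_i,\qquad \nu:=\frac{4S^2D^2}R.\tag{11}$$

*Step 2: the value of $\rho$.* Let $\tau(u):=\Theta(u+K)=\vartheta(\pi u/(2K))$. By (8), up to positive factors independent of $u$ and $w$,

$$\omega(u)\propto\frac{\tau(u+\delta)\,\tau(u-\delta)}{\Theta(u)^2},\qquad \frac{\operatorname{dn}^2w}{\Delta(w)}\propto\frac{\tau(w)^2}{\Theta(w+\delta)\,\Theta(w-\delta)}.$$

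So (10) yields a constant $\eta$ with

$$a_i=\frac{R\operatorname{dn}^2w}{\Delta(w)\sqrt{\omega(w-\delta)\,\omega(w+\delta)}}=\frac{\eta\,\tau(2i\delta)}{\sqrt{\tau((2i-2)\delta)\,\tau((2i+2)\delta)}}.$$

From $a_0=1$ we get $\eta=\tau(2\delta)/\tau(0)$. This equals $\vartheta(\pi/m)/\vartheta(0)$ for both choices of $\delta$. The sequence $\tau(2i\delta)$ has period $m$, so $\rho=a_1\cdots a_m=\eta^m=c$.

*Step 3: the value of $\lambda$.* Differentiate the logarithm of the first identity in (8) with respect to $v$, at $(u,v)=(u_i+K,\delta)$. This gives

$$Z(u_i+K+\delta)-Z(u_i+K-\delta)=2Z(\delta)-\frac{2k^2SND\operatorname{cn}^2u_i}{\omega(u_i)}=2Z(\delta)-\frac{2SD}N\,s_i^2.$$

Summed over $1\le i\le m$, the left side telescopes to $Z(K+2m\delta)-Z(K)=0$. Therefore $\lambda=mZ(\delta)N/(SD)=1/\Phi(\delta)$.

*Step 4: signs.* The function $\operatorname{cn}$ decreases strictly on $[0,2K]$, and $\operatorname{cn}(2K-u)=-\operatorname{cn}u$. This settles $\delta=K/m$. For $\delta=K-K/m$ and $1\le i\le m$, we have $\operatorname{cn}u_i=(-1)^{i-1}\operatorname{cn}\big(K-(2i-1)K/m\big)$. The last argument lies in $(-K,K)$, where $\operatorname{cn}$ is positive. □

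In particular, $\beta_m^-$ and $\beta_m^+$ are positive and continuous on $(0,1)$.

## 4. The two bounds

### Alternating chains

**Theorem 2.** *Suppose an alternating chain is given. Then*

$$\nu c_1^2\Big(\sum_id^2(x,C_i)-\lambda\Big)\ge\|P_1x\|^2-\frac{\|P_m\cdots P_1x\|^2}{\rho^2},\qquad\forall x\in S_X.$$

*Proof.* We combine instances of (2), with multipliers read off from the chain.

*Step 1: the multipliers.* Let $\rho_0:=1$ and $\rho_{i+1}:=a_i\rho_i$. Then $\rho_1=1$ and $\rho_m=\rho_{m+1}=\rho$. Define

$$A_i:=-\frac{s_{i+1}}{\rho_i\rho_{i+1}s_i},\qquad B_i:=-\frac{T_i}{\rho_is_i}\qquad(0\le i\le m),$$

$$w_i:=A_{i-1}-A_i,\qquad \kappa_i:=\frac{\rho_iT_{i-1}}{s_i},\qquad \sigma_i:=\frac{\rho_i}{c_i}\qquad(1\le i\le m).$$

Note that $A_0=-1$, $A_m=-1/\rho^2$, $B_0=B_m=\kappa_1=0$, and $A_{i-1}\kappa_i=B_{i-1}$.

Put $h_i:=s_{i-1}/a_{i-1}=s_i-c_iT_{i-1}$ and $e_i:=\nu s_i^2+T_{i-1}T_i$. By (4) and (5), for $1\le i\le m$,

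$$\rho_i^2w_i=-\frac{s_i}{h_i}+\frac{s_i+c_iT_i}{s_i}=-\frac{c_i^2e_i}{s_ih_i},\qquad \rho_i(B_{i-1}-B_i)=-\frac{T_{i-1}}{h_i}+\frac{T_i}{s_i}=-\frac{c_ie_i}{s_ih_i}.$$

Hence

$$w_i\sigma_i=B_{i-1}-B_i,\qquad A_{i-1}\kappa_i^2-w_i\sigma_i^2=\frac{e_i-T_{i-1}^2}{s_ih_i}=\nu.\tag{12}$$

*Step 2: $A_{i-1}$, $\kappa_i$, and $w_i$ are positive for $2\le i\le m$.* For these indices, alternation gives $s_ih_i<0$. Thus $A_{i-1}>0$. Also $c_iT_{i-1}/s_i=1-h_i/s_i>0$, so $\kappa_i>0$. For $w_i$ it suffices to show $e_i>0$. By (4), for $1\le j<m$,

$$e_{j+1}-e_j=\nu\big(s_{j+1}^2-s_j^2-T_j(s_jc_j+s_{j+1}c_{j+1})\big).$$

Both $s_{j+1}^2-s_j^2$ and $T_j(s_jc_j+s_{j+1}c_{j+1})$ equal $\sin(\theta_{j+1}+\theta_j)\sin(\theta_{j+1}-\theta_j)$. Therefore $e_i=e_1=\nu s_1^2>0$.

*Step 3: summation.* Let $x_i:=P_i\cdots P_1x/c_1$ and $\varepsilon_i:=d^2(x,C_i)$. By positive homogeneity, $x_i=P_ix_{i-1}$ for $i\ge2$. Put

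$$E_i:=\|x_{i-1}\|^2-\|x_i\|^2-2\kappa_i\langle x_{i-1}-x_i,x\rangle+\kappa_i^2\varepsilon_i\qquad(2\le i\le m),$$

$$F_i:=\|x_i\|^2-2\sigma_i\langle x_i,x\rangle+\sigma_i^2(1-\varepsilon_i)\qquad(1\le i\le m).$$

Fact 1 and (2) give

$$E_i\ge\big(\|x_{i-1}-x_i\|-\kappa_i\sqrt{\varepsilon_i}\big)^2,\qquad F_i\ge\big(\|x_i\|-\sigma_i\|P_ix\|\big)^2.$$

Moreover $F_1=0$, because $x_1=\sigma_1P_1x$. So the sign of $w_1$ is irrelevant, and

$$0\le\sum_{i=2}^mA_{i-1}E_i+\sum_{i=1}^mw_iF_i=\frac{\|x_m\|^2}{\rho^2}-\|x_1\|^2+\nu\sum_i\varepsilon_i+\sum_iw_i\sigma_i^2.\tag{13}$$

In the equality, the squared norms telescope by the definition of $w_i$. By (12), the inner products cancel and each $\varepsilon_i$ has coefficient $\nu$.

*Step 4: the constant.* The last sum in (13) depends only on the chain. To evaluate it, take the lines of the chain and $x=(1,0)$. Then $x_i=\rho_iv_i$, $\varepsilon_i=s_i^2$, and $F_i=0$. Further, $\|x_{i-1}\|^2-\|x_i\|^2=\rho_i^2T_{i-1}^2$, and (5) gives $\langle x_{i-1}-x_i,x\rangle=\rho_is_iT_{i-1}$. So $E_i=0$ as well. The equality in (13) now shows that $\sum_iw_i\sigma_i^2=-\nu\lambda$. Insert this in (13) and multiply by $c_1^2$. □

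### Monotone chains

A *Jacobi matrix* is a real symmetric tridiagonal $m\times m$ matrix whose off-diagonal entries $b_1,\dots,b_{m-1}$ are positive.

**Fact 4.** ([7, Chapter II], [5])

*(i) A Jacobi matrix has simple eigenvalues $\xi_1>\dots>\xi_m$. An eigenvector for $\xi_j$ has exactly $j-1$ sign changes, zero entries being ignored.*

*(ii) Suppose $\xi_1>\dots>\xi_m$, and $\mu_1,\dots,\mu_m>0$ have sum $1$. Then there is a Jacobi matrix with these eigenvalues whose unit eigenvectors have squared first coordinates $\mu_j$.*

**Theorem 3.** *Suppose a monotone chain is given, and let $u:=\mathbf c/\|\mathbf c\|$. If $G\in\mathcal G$ and $p(G)\ge\rho$, then $\langle Gu,u\rangle\ge m-\lambda$. Equality forces $p(G)=\rho$ and $\operatorname{rank}G\le2$.*

*Proof.* Let $J$ be the Jacobi matrix with $b_i:=1/a_i$, whose $i$th diagonal entry is $\nu c_i^2-1$ for $i\in\{1,m\}$ and $\nu c_i^2-2$ otherwise. By (4) and (5), $J\mathbf c=\nu\mathbf c$ and $J\mathbf s=0$.

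The vector $\mathbf c$ is positive. The vector $\mathbf s$ is decreasing and orthogonal to $\mathbf c$, so it has one sign change. By Fact 4.(i), $\nu$ and $0$ are the two largest eigenvalues of $J$. Thus $\nu uu^T-J$ is positive semidefinite, with kernel $\operatorname{span}\{\mathbf c,\mathbf s\}$. Using the arithmetic–geometric mean inequality, we obtain

$$\begin{aligned}\nu\langle Gu,u\rangle\ge\operatorname{tr}(JG)&=\nu(m-\lambda)-2(m-1)+2\sum_{i<m}\frac{g_{i,i+1}}{a_i}\\&\ge\nu(m-\lambda)+2(m-1)\Big[\big(p(G)/\rho\big)^{1/(m-1)}-1\Big].\end{aligned}$$

This proves the inequality. If $\langle Gu,u\rangle=m-\lambda$, then $p(G)=\rho$ and the range of $G$ lies in the kernel above. □

### The main theorem

**Theorem 4 (property (G) and the angle of $m$ cones).** *Suppose $0<c<1$.*

*(i) If $c(\mathbf C)\le c$, then $\beta(\mathbf C)\le\beta_m^+(c)$.*

*(ii) If $c(\mathbf C)\ge c$, then $\beta(\mathbf C)\ge\beta_m^-(c)$.*

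*(iii) There are $m$ lines in $\mathbb R^2$ with cosine $c$ and $\beta=\beta_m^+(c)$.*

*(iv) If $\beta_m^-(c)\ge2/m$, then there are $m$ lines in $\mathbb R^2$ with cosine $c$ and $\beta=\beta_m^-(c)$. Otherwise, no $m$ subspaces have these two values.*

*Proof.* For (i) and (iii), take the alternating chain of Theorem 1. It has $\rho=c$ and $\lambda=1/\beta_m^+(c)$.

(i): Let $x\in C^\perp\cap S_X$. Applying the definition of $c(\mathbf C)$ to $P_1x\in C^\perp$ gives $\|P_m\cdots P_1x\|\le c\|P_1x\|$. By Theorem 2, $\sum_id^2(x,C_i)\ge\lambda$. Now use (3).

(iii): By Proposition 3, the lines of the chain have cosine $c$ and $\beta\ge1/\lambda$. By (i), equality holds.

For (ii) and (iv), take the monotone chain, which has $\rho=c$ and $\lambda=1/\beta_m^-(c)$.

(ii): Let $G$ be as in Proposition 2.(i). The vector $u$ of Theorem 3 is positive, so

$$m-\lambda\le\langle Gu,u\rangle\le m-1/\beta(\mathbf C).$$

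(iv): If $\lambda\le m/2$, use Proposition 3. Conversely, suppose subspaces with cosine $c$ have $\beta=1/\lambda$. Then equality holds in the last display, so $\operatorname{rank}G\le2$. Hence $m=\operatorname{tr}G\le2\|G\|\le2(m-\lambda)$, that is, $\lambda\le m/2$. □

## 5. The exact range

### Subspaces

**Definition 3.** *For $\xi_1>\dots>\xi_m$, put $W(\xi):=\sum_j\prod_{i\ne j}|\xi_j-\xi_i|^{-1}$. For $0<c<1$, put*

$$t_m(c):=\sup\Big\{\sum_j\xi_j+2(m-1)\Big(\frac c{W(\xi)}\Big)^{1/(m-1)}:\ \xi_1>\dots>\xi_m,\ \sum_j\xi_j^+=1\Big\}.$$

**Proposition 4.** (see also [5]) *Among Jacobi matrices with eigenvalues $\xi_1>\dots>\xi_m$, the largest value of $b:=b_1\cdots b_{m-1}$ is $1/W(\xi)$.*

*Proof.* Let $\chi$ be the characteristic polynomial, and let $f_j$ be a unit eigenvector for $\xi_j$. The $(1,m)$ entry of $(zI-J)^{-1}$ is $b/\chi(z)$. Taking residues gives $f_j(1)f_j(m)=b/\chi'(\xi_j)$. Thus $bW(\xi)=\sum_j|f_j(1)f_j(m)|\le1$.

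By Fact 4.(ii), we can arrange $f_j(1)^2=1/(W(\xi)|\chi'(\xi_j)|)$ for all $j$. Then $1=\sum_jf_j(m)^2=b^2W(\xi)^2$. □

**Proposition 5.** *Suppose $0<c<1$. Then*

$$t_m(c)=\min\{\|G\|:G\in\mathcal G,\ p(G)\ge c\}\in(1,m).$$

*Every minimizer has $p(G)=c$, and the supremum defining $t_m(c)$ is attained.*

*Proof.* By compactness, the minimum $t$ is attained at some $G^*$. Since $G^*\ne I$, we have $t>1$. The matrix whose off-diagonal entries all equal $c^{1/(m-1)}$ shows that

$$t\le1+(m-1)c^{1/(m-1)}<m.\tag{14}$$

If $G\in\mathcal G$ had $\|G\|\le t$ and $p(G)>c$, then $(1-\epsilon)G+\epsilon I$ would contradict the minimality of $t$ for small $\epsilon>0$. So $p(G^*)=c$, and $G^*$ maximizes $p$ on $\{G\in\mathcal G:\|G\|\le t\}$.

"$t_m(c)\le t$": Given an admissible $\xi$, take an extremal $J$ from Proposition 4. Then

$$t=t\sum_j\xi_j^+\ge\operatorname{tr}(JG^*)\ge\sum_j\xi_j+2(m-1)\big(c/W(\xi)\big)^{1/(m-1)}.$$

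"$t_m(c)\ge t$": Let $\mathcal I$ be the convex set of symmetric matrices with spectrum in $[0,t]$. By the first-order condition for $\log p$, the matrix $G^*$ maximizes $2\sum_ig_{i,i+1}/g^*_{i,i+1}$ over the members of $\mathcal I$ with unit diagonal. Since $I$ is interior to $\mathcal I$, the diagonal constraints admit Lagrange multipliers.

Hence there is a Jacobi matrix $J$ with $b_i=1/g^*_{i,i+1}$ such that $G^*$ maximizes $\operatorname{tr}(JG)$ over all of $\mathcal I$. In terms of its eigenvalues,

$$t\sum_j\xi_j^+=\operatorname{tr}(JG^*)=\sum_j\xi_j+2(m-1).$$

Here $\sum_j\xi_j^+>0$. Otherwise the range of $G^*$ would lie in $\ker J$, which has dimension at most one, and $\|G^*\|$ would be $m$.

Proposition 4 gives $c/W(\xi)\ge1$. The expression maximized in Definition 3 is positively homogeneous of degree one. Its value at $\xi/\sum_j\xi_j^+$ is therefore at least $t$. □

**Theorem 5 (the range for subspaces).** *Consider all $m$-tuples of subspaces of Euclidean spaces, with $C\ne X$ and with cosine $c$. The set of their constants $\beta$ is*

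$$\Big\{\frac1m\Big\}\cup\Big[\frac1{m-1},1\Big]\quad\text{if }c=0,\qquad\qquad\Big[\frac1{m-t_m(c)},\ \beta_m^+(c)\Big]\quad\text{if }0<c<1.$$

*In the second case, the left endpoint equals $\beta_m^-(c)$ if and only if $\beta_m^-(c)\ge2/m$.*

*Proof.* *Case 1: $c=0$.* Proposition 1 gives $\beta\le1$. The maximum in (3) is $0$ if all $C_i=C$, and is at least $1$ otherwise. So $\beta$ lies in the stated set, and $1/m$ occurs.

Now start from an orthonormal basis $v_1,\dots,v_m$ of $\mathbb R^m$ and rotate $v_3,\dots,v_m$ continuously to $v_1$. The lines $\mathbb Rv_i$ keep cosine $0$, since $v_1\perp v_2$. Meanwhile $\beta$ passes from $1/(m-1)$ to $1$.

*Case 2: $c>0$.* By Propositions 2 and 5, the least value of $\beta$ is $1/(m-t_m(c))$, which exceeds $1/(m-1)$. Let $\mathbf C$ attain it. By Theorem 4, the greatest value is $\beta_m^+(c)$.

Let $\beta$ lie between the two. There is a tuple of subspaces $\mathbf C'$ with $\beta(\mathbf C')=\beta$ and $c(\mathbf C')\le c$. If $\beta\le1$, it comes from Case 1. If $\beta>1$, note that $\beta_m^+(c')\le(1+c')/(1-c')$ by Proposition 1 and Theorem 4.(iii). By continuity, $\beta=\beta_m^+(c')$ for some $c'\in(0,c]$, and Theorem 4.(iii) supplies $\mathbf C'$.

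For the product tuple $(C_i\times C_i')_i$, each of the two quantities is the larger of its values on the factors. So this tuple has cosine $c$ and constant $\beta$. The last assertion follows from Theorem 4.(ii) and (iv). □

### The region $\beta\ge2/m$

**Proposition 6.** *The function $\beta_m^-$ is strictly increasing and takes every value in $(1/(m-1),\infty)$.*

*Proof.* Let $c'<c$. Apply Theorem 3 for the monotone chain of $c'$, with data $u'$ and $\lambda'$, to the Gram matrix $G=\mathbf c\mathbf c^T+\mathbf s\mathbf s^T$ of the monotone chain of $c$. The symmetry in Theorem 1 gives $u'\perp\mathbf s$. Hence

$$m-\lambda'<\langle Gu',u'\rangle\le\|\mathbf c\|^2=m-\lambda.$$

This proves strict monotonicity. As $c\to1$, we have $k\to0$, so $\lambda\to0$ by (9). Finally, $\beta_m^-(c)\le1/(m-t_m(c))$, and by (14) the right side tends to $1/(m-1)$ as $c\to0$. □

**Corollary 1.** *Suppose $0<c<1$ and $\beta\ge2/m$. Then the following are equivalent.*

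*(i) $(c,\beta)$ is realized by $m$ subspaces.*

*(ii) $(c,\beta)$ is realized by $m$ closed convex cones with linear intersection.*

*(iii) $\beta_m^-(c)\le\beta\le\beta_m^+(c)$.*

*Proof.* "(i)⇒(ii)" is clear, and "(ii)⇒(iii)" is Theorem 4.

"(iii)⇒(i)": By continuity and Proposition 6, $\beta=\beta_m^-(\hat c)$ for some $\hat c\ge c$. Since $t_m$ is nondecreasing, Theorem 5 gives $1/(m-t_m(c))\le1/(m-t_m(\hat c))=\beta$. Apply Theorem 5 once more. □

## 6. Applications and examples

### Error bounds

The next result extends [4, Corollary 11].

**Corollary 2.** *Suppose $0<c<1$ and $c(\mathbf C)\le c$. Then*

$$d^2(x,C)\le\beta_m^+(c)\sum_id^2(x,C_i),\qquad\forall x\in X.$$

*The constant is optimal for every $m$ and $c$, even for lines in the plane.*

*Proof.* Fact 2 and Theorem 4.(i) and (iii). □

**Corollary 3.** (see [6] for the first limit) *As $c\to1$,*

$$(1-c)\,\beta_m^-(c)\to2\sin^2\frac\pi{2m},\qquad(1-c)\,\beta_m^+(c)\to2\cos^2\frac\pi{2m}.$$

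*Proof.* Multiply (4) by $\theta_i$ and sum, to get $\sum_{i<m}T_i(\theta_{i+1}-\theta_i)=\nu\sum_i\theta_is_ic_i$. As $k\to0$, all angles tend to $0$. The left side is then asymptotic to $2(1-\rho)$, and the right side to $\nu\lambda$. By (11), $\nu$ tends to $4\sin^2(\pi/(2m))$ for the monotone chain and to $4\cos^2(\pi/(2m))$ for the alternating one. □

### One sweep of cyclic projections

Consider $m$ closed subspaces of a Hilbert space with proper intersection $C$. Their Friedrichs number $\gamma$ satisfies $\|\sum_iP_i|_{C^\perp}\|=1+(m-1)\gamma$; see [1] and [13]. Feshchenko [6] studies the supremum $f_m(\gamma)$ of $\|P_m\cdots P_1-P_C\|$ over all tuples with Friedrichs number at most $\gamma$.

**Corollary 4.** *Suppose $m\ge3$ and $\frac{m-2}{2m-2}\le\gamma<1$. Then*

$$f_m(\gamma)=\Big(\frac{\vartheta(\pi/m)}{\vartheta(0)}\Big)^m,$$

*where $q$ is the unique nome with*

$$(m-1)(1-\gamma)=\frac{m\,Z(K/m)\operatorname{cn}(K/m)}{\operatorname{sn}(K/m)\operatorname{dn}(K/m)}.$$

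*Proof.* Let $t:=1+(m-1)\gamma\in[m/2,m)$. The construction in Proposition 2.(i) applies to any orbit in $C^\perp$ with $x_m\ne0$, also in Hilbert space. For complex scalars, use the real part of the inner product there, and complexify the lines in Proposition 2.(ii). Thus, as in [6],

$$f_m(\gamma)=M(t):=\max\{p(G):G\in\mathcal G,\ \|G\|\le t\}.$$

By Proposition 6, exactly one $c$ satisfies $\beta_m^-(c)=1/(m-t)$. The Gram matrix of its monotone chain has norm $t$ and $p=c$. By Theorem 3, $p(G)>c$ forces $\|G\|>t$. Hence $M(t)=c$. □

*Remark 3.* Let $\Sigma:=\operatorname{diag}((-1)^i)$. For $t>1$, the map $G\mapsto\Sigma(tI-G)\Sigma/(t-1)$ gives Feshchenko's functional equation

$$M(t)=(t-1)^{m-1}M\big(t/(t-1)\big).$$

Also $M(1)=0$, and $M(t)=1$ for $t\ge m$. So Corollary 4 yields a closed form on $1\le t\le m/(m-2)$ as well. For $m=4$, the two ranges cover everything.

### Two, three, and four cones

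In the examples, $c=c(\mathbf C)>0$.

*Example 1.* For $m=2$, both chains have the form $(\theta,-\theta)$, with $\rho=\cos2\theta$ and $\lambda=2\sin^2\theta=1-\rho$. Thus $\beta(\mathbf C)=1/(1-c)$. This is the formula of [4, Theorem 11], now for two cones with linear intersection.

*Example 2.* For $m=3$, the monotone chain has the form $(\theta,0,-\theta)$, so $\lambda=2(1-c)$. The alternating chain has $\theta_1=\theta_3$ and $c=\cos^2(\theta_2-\theta_1)$. For its lines, $\sum_i(I-P_i)$ has trace $3$ and determinant $2(1-c)$. Therefore

$$\frac1{2(1-c)}\le\beta(\mathbf C)\le\frac{3+\sqrt{1+8c}}{4(1-c)}.$$

Subspaces attain the lower bound exactly when $c\ge1/4$, in agreement with [6].

*Example 3.* For $m=4$, put $s:=\sqrt{k'}$ and $r:=\sqrt{1+s^2}$. At $K/2$, the functions $\operatorname{sn},\operatorname{cn},\operatorname{dn},Z$ take the values $1/r$, $s/r$, $s$, $(1-s^2)/2$. Identity (8) with $u=v=K/2$ turns (1) into

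$$c=\tfrac12s(1+s^2).$$

The standard duplication formulas

$$\frac{\operatorname{sn}\delta\operatorname{dn}\delta}{\operatorname{cn}\delta}=\frac{1-\operatorname{cn}2\delta}{\operatorname{sn}2\delta},\qquad \operatorname{sn}^2\delta=\frac{1-\operatorname{cn}2\delta}{1+\operatorname{dn}2\delta},\qquad 2Z(\delta)=Z(2\delta)+k^2\operatorname{sn}^2\delta\operatorname{sn}2\delta,$$

applied at $\delta=K/4$ and $\delta=3K/4$, give

$$(1-s)\big(2+(1+s)(s-r)\big)\le\frac1{\beta(\mathbf C)}\le(1-s)\big(2+(1+s)(s+r)\big).$$

Four lines in the plane attain the left inequality for every $c\in(0,1)$. Subspaces attain the right one exactly when $s\ge1/\sqrt3$, that is, when $c\ge2/(3\sqrt3)$.

## References

1. Badea, C., Grivaux, S., Müller, V. (2012): The rate of convergence in the method of alternating projections. St. Petersburg Math. J. **23**, 413–434
2. Badea, C., Seifert, D. (2016): Ritt operators and convergence in the method of alternating projections. J. Approx. Theory **205**, 133–148
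3. Bauschke, H.H., Borwein, J.M., Lewis, A.S. (1997): The method of cyclic projections for closed convex sets in Hilbert space. Contemp. Math. **204**, 1–38
4. Bauschke, H.H., Borwein, J.M., Li, W. (1999): Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. Math. Program. **86**, 135–160
5. de Boor, C., Golub, G.H. (1978): The numerically stable reconstruction of a Jacobi matrix from spectral data. Linear Algebra Appl. **21**, 245–260
6. Feshchenko, I. (2019): On the optimal error bound for the first step in the method of cyclic alternating projections. arXiv:1908.00531
7. Gantmacher, F.R., Krein, M.G. (2002): Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, revised edition. AMS Chelsea
8. Gao, J. (2015): Quantum union bounds for sequential projective measurements. Phys. Rev. A **92**, 052331
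9. Jameson, G.J.O. (1972): The duality of pairs of wedges. Proc. Lond. Math. Soc. **24**, 531–547
10. Moreau, J.-J. (1962): Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. C. R. Acad. Sci. Paris **255**, 238–240
11. O'Donnell, R., Venkateswaran, R. (2022): The quantum union bound made easy. In: Symposium on Simplicity in Algorithms. SIAM
12. Ragnisco, O. (1992): A discrete Neumann system. Phys. Lett. A **167**, 165–171
13. Reich, S., Zalas, R. (2017): The optimal error bound for the method of simultaneous projections. J. Approx. Theory **223**, 96–107
14. Whittaker, E.T., Watson, G.N. (1927): A Course of Modern Analysis, 4th edition. Cambridge University Press
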